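\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ps}{\mathsf P_*}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{On the $1/d$ correction for Max-Cut and spin glass ground states on Erd\H{o}s--R\'enyi graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the limiting maximum cut per vertex of the Erd\H{o}s--R\'enyi graph of mean degree $d$ is $d/4+\Ps\sqrt{d/4}-c_*/\sqrt{4d}+o(d^{-1/2})$ as $d\to\infty$. Here $\Ps$ is the Parisi constant, and $c_*\in(0,\infty)$ is an explicit statistic of two copies of the zero temperature magnetization process of the Sherrington--Kirkpatrick model. For the spin glass on this graph with bounded symmetric couplings $w$ of unit variance, the normalized ground state energy is $\Ps-c_*\E w^4/d+o(1/d)$. Local algorithms attain both expansions.
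\end{abstract}

\maketitle

\section{Introduction}

Let $G(n,d/n)$ be the Erd\H{o}s--R\'enyi graph with mean degree $d$ and edge set $E$. Attach to its edges i.i.d.\ copies $w_{ij}$ of a bounded random variable $w$ with $\E w^2=1$, and let
\begin{equation}\label{eq:en}
e_n(d)=\frac1n\,\E\max_{\sigma\in\{\pm1\}^n}\frac1{\sqrt d}\sum_{\{i,j\}\in E}w_{ij}\sigma_i\sigma_j .
\end{equation}
When $w$ is symmetric, this is the ground state energy of the Viana--Bray spin glass. When $w\equiv-1$, it describes the maximum cut, since
\begin{equation}\label{eq:cut}
\frac1n\,\E\,\mathrm{MaxCut}(G(n,d/n))=\frac d4+\frac{\sqrt d}2\,e_n(d)+O(d/n).
\end{equation}

In both cases $e_n(d)$ tends, as $n\to\infty$ and then $d\to\infty$, to the ground state energy $\Ps\approx0.7632$ of the Sherrington--Kirkpatrick (SK) model. For the spin glass this goes back to Guerra and Toninelli \cite{GT}. For the maximum cut it is the theorem of Dembo, Montanari and Sen \cite{DMS}, whose interpolation has an error of order $d^{-1/6}$. El Alaoui, Montanari and Sellke \cite{EMS23} reached $\Ps-o_d(1)$ by a local algorithm on regular graphs, assuming full replica symmetry breaking in the SK model at zero temperature. That assumption was proved by H.-B. Chen \cite{Chen}, building on work of Lopatto \cite{Lop}. At fixed $d$, diluted spin glasses are described by the M\'ezard--Parisi formula \cite{OAI,Pan26}, a variational problem over whole spin distributions.

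The first correction to $\Ps$ has a long history in physics. The free energy of the SK model sees its spin distribution only through the overlap, but this correction sees more. De Dominicis and Goldschmidt \cite{DG} found that at positive temperature the coefficient of $1/d$ contains a four replica spin statistic. With one step of replica symmetry breaking, their coefficient diverges as the temperature vanishes. Parisi and Tria \cite{PT} found a weaker divergence with two steps, and predicted that it disappears for the full Parisi solution. Boschi and Parisi \cite{BP} evaluated the coefficient through the M\'ezard--Virasoro description of the spins \cite{MV}. They cancelled the divergences of order $\beta^3$ and $\beta^2$, gave numerical evidence that the one of order $\beta$ cancels too, and left open the exchange of the limits $\beta\to\infty$ and $d\to\infty$.

The M\'ezard--Virasoro description was made rigorous for generic models by Panchenko \cite{Pan13}, and by Auffinger and Jagannath \cite{AJ}, who expressed spin statistics through a local field process, a magnetization martingale, and the associated partial differential equations. Our aim is to use these objects to determine the $1/d$ correction to \eqref{eq:en}, working directly at zero temperature.

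\subsection{Main results}
Let $\gamma:[0,1)\to[0,\infty)$ be the minimizer of the zero temperature Parisi functional of the SK model \cite{AC17,CHL}. Let $F:\R^k\to\R$ be convex and $1$-Lipschitz in each coordinate. We write $u_F$ for the solution of
\[
\partial_tu_F+\tfrac12\big(\Delta u_F+\gamma(t)|\nabla u_F|^2\big)=0,\qquad u_F(1,\cdot)=F,
\]
which is given, as in \cite{AC15,CHL}, by
\begin{equation}\label{eq:control}
u_F(t,x)=\sup_{\xi}\E\Big[F\Big(x+\int_t^1\gamma\,\xi_s\,ds+B_1-B_t\Big)-\frac12\int_t^1\gamma\,|\xi_s|^2ds\Big].
\end{equation}
Here $B$ is a Brownian motion and $\xi$ ranges over progressively measurable processes in $[-1,1]^k$. The function $u_F$ is convex in $x$ and smooth for $t<1$. For $k=1$ and $F(x)=|x|$ we call it $u$, and the Parisi formula reads $\Ps=u(0,0)-\frac12\int_0^1t\gamma(t)\,dt$. As in \cite{AJ}, the local field process and the magnetization process are
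\begin{equation}\label{eq:X}
dX_t=\gamma(t)u_x(t,X_t)\,dt+dB_t,\quad X_0=0,\qquad M_t=u_x(t,X_t).
\end{equation}

We now join two spins by a bond of strength $J\ge0$. Let $U^J=u_F$ for $k=2$ and
\[
F(x_1,x_2)=\max_{s\in\{\pm1\}^2}(s_1x_1+s_2x_2+Js_1s_2),
\]
and define
\begin{equation}\label{eq:cstar}
f(J)=U^J(0,0)-2u(0,0),\qquad c_*=\sup_{J>0}\frac{\Ps J^2-f(J)}{2J^4}.
\end{equation}

By a \emph{local algorithm} we mean a rule, independent of $n$, that computes each spin from the weighted ball of a fixed radius around its vertex and from i.i.d.\ labels on that ball. Our main result is the following.

\begin{thm}\label{thm:main}
The constant $c_*$ is positive and finite. Let $w$ be bounded with $\E w^2=1$, and suppose that $w$ is symmetric or that $w\equiv-1$.
\begin{enumerate}
\item As $d\to\infty$, both $\liminf_ne_n(d)$ and $\limsup_ne_n(d)$ are equal to
\[
\Ps-\frac{c_*\,\E w^4}{d}+o\Big(\frac1d\Big).
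\]
\item For every $\delta>0$ and all large $d$, there is a local algorithm, of radius depending on $d$ and $\delta$, whose expected energy per vertex is at least $\Ps-(c_*\E w^4+\delta)/d$ in the limit $n\to\infty$.
\end{enumerate}
\end{thm}

The supremum in \eqref{eq:cstar} is also the limit as $J\to0$. In \eqref{eq:formula} we write $c_*$ as an absolutely convergent integral along two independent copies of $M$.

\begin{rem}
For $w=\pm1$, the extrapolation in \cite{BP} gives $0.13\pm0.01$ for the size of the coefficient, and the simulations quoted there give about $0.17$. We do not evaluate $c_*$ numerically, and we do not study the positive temperature coefficient. Our upper bound uses the Poisson structure of the graph, so random regular graphs are not covered.
\end{rem}

The principal application is to cuts. By \cite{BGT}, $n^{-1}\mathrm{MaxCut}(G(n,d/n))$ converges in probability and in mean to a constant $\mathrm{mc}(d)$.

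\begin{thm}\label{thm:cut}
As $d\to\infty$,
\[
\mathrm{mc}(d)=\frac d4+\Ps\sqrt{\frac d4}-\frac{c_*}{\sqrt{4d}}+o\Big(\frac1{\sqrt d}\Big),
\]
and local algorithms attain $\mathrm{mc}(d)$ up to $o(d^{-1/2})$.
\end{thm}

The proof avoids the divergences above in two ways. For the upper bound (Section \ref{sec:upper}), a comparison inequality replaces the many weak bonds by an SK model with a few bonds of fixed strength $J$, which leads to \eqref{eq:cstar}. For the lower bound (Section \ref{sec:lower}), we run a magnetization process at every vertex and correct its speed according to the state of its neighbors. The bounds meet because both are governed by the fourth order expansion of the two spin equation (Section \ref{sec:two}). The source term at that order has size $(1-t)^{-5/2}$, but it is felt only when both spins are undecided at time $t$. This has probability of order $(1-t)^2$ (Section \ref{sec:one}).

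\section{Estimates for the local field process}\label{sec:one}

\subsection{Preliminaries}
Throughout, we write
\[
\eps=\eps_t=\sqrt{1-t},\quad z=x/\eps_t,\quad m=u_x,\quad\chi=u_{xx},\quad\nu(t)=\int_t^1\gamma,\quad L=\partial_t+\tfrac12\partial_x^2+\gamma m\,\partial_x .
\]
Let $\mathsf g_t$ be the centered Gaussian density of variance $t$, and let $\Psi(z)=\int_z^\infty\mathsf g_1$. We use three known facts.
\begin{enumerate}
\item[(P1)] $\gamma$ is smooth, nondecreasing and integrable on $[0,1)$, $\gamma(0)=0$, and $d\gamma$ has full support \cite[Theorem 1.3]{Chen}.
\item[(P2)] $u$ is even in $x$, and its spatial derivatives of positive order are bounded on $[0,T]\times\R$ for $T<1$. For $t<1$ we have $|m|<1$ and $\chi>0$, and $\chi$ is nonincreasing in $|x|$ \cite[Lemmas 3.1, 3.3, 3.4]{Chen}.
\item[(P3)] $\E M_t^2=t$ on the support of $d\gamma$ \cite[Proposition 3]{CHL}, hence for every $t<1$.
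\end{enumerate}
Differentiating the equation for $u$ gives $Lm=0$ and $L\chi=-\gamma\chi^2$. Thus $dM=\chi\,dB$, and (P3) yields $\E\chi(t,X_t)^2=1$ and $M_1\in\{\pm1\}$.

Let $v(t,x)=u(t,x)-u(t,0)\in[0,|x|]$. By Girsanov's theorem, the law of $X$ on $[t,s]$, $s<1$, has density $\exp\int_t^s\gamma\,du(r,X_r)$ with respect to Wiener measure. Integrating by parts, we find that the transition density is
\begin{equation}\label{eq:FK}
p(t,x;s,y)=\mathsf g_{s-t}(y-x)\,e^{\gamma(s)v(s,y)-\gamma(t)v(t,x)}\,\Theta(x,y),
\end{equation}
where
\[
\Theta(x,y)=C_{t,s}\,\E\exp\Big(-\int_t^sv\Big(r,\frac{(s-r)x+(r-t)y}{s-t}+b_r\Big)d\gamma(r)\Big)
\]
and $b$ is a Brownian bridge from $0$ to $0$ on $[t,s]$. The function $\Theta$ is even on $\R^2$, and it is log-concave by Pr\'ekopa's theorem. The factorization \eqref{eq:FK} is taken from \cite{Lop,Chen}. The next proof adapts the positive temperature argument of \cite[Proposition 2.3]{Chen}.

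\begin{lem}\label{lem:gamma}
We have $\nu(t)\le2\eps_t$ and $\gamma(t)\le2/\eps_t$.
\end{lem}

\begin{proof}
Let $t>0$. Since $\chi>0$ and $L\chi=-\gamma\chi^2$,
\[
\chi(t,X_t)\ge\E\Big[\int_t^1\gamma\chi^2\,ds\,\Big|\,X_t\Big]\ge\gamma(t)(1-M_t^2).
\]
Hence $\E\chi\ge\nu$, and $\chi\ge\gamma(1-m^2)$ everywhere. The latter inequality says that $e^{\gamma u}\sqrt{1-m^2}$ is nonincreasing in $|x|$. By \eqref{eq:FK}, the density of $X_t$ at $x$ therefore equals $q(m)/\sqrt{1-m^2}$, where $m=m(t,x)$ and $q$ is even and nonincreasing on $[0,1)$. Change variables by $dm=\chi\,dx$ and apply Chebyshev's association inequality under the arcsine law, for which $1-m^2$ has mean $1/2$. This gives
\[
1=\E\chi^2\ge\gamma\int_{-1}^1\frac{(1-m^2)q(m)}{\sqrt{1-m^2}}\,dm\ge\frac\gamma2\int_{-1}^1\frac{q(m)}{\sqrt{1-m^2}}\,dm=\frac\gamma2\,\E\chi\ge\frac{\gamma\nu}2 .
\]
Thus $-(\nu^2)'\le4$, which is the first bound. The second follows from $\gamma\eps^2\le\nu$.
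\end{proof}

\subsection{Behavior near the terminal time}
Consider the cylinder $[t,t+\eps_t^2/2]\times[x-\eps_t,x+\eps_t]$ and rescale it to unit size. By Lemma \ref{lem:gamma}, the drift of $L$ becomes bounded by an absolute constant. Interior estimates \cite{Kry}, applied repeatedly to $Lm=0$ and its spatial derivatives, give $|\partial_x^km|\le C_k\eps^{-k}$. They then give, for every solution of $Lh=0$,
\begin{equation}\label{eq:interior}
|\partial_x^kh(t,x)|\le C_k\,\eps_t^{-k}\sup|h|,
\end{equation}
where the supremum is over this cylinder.

\begin{lem}\label{lem:chi}
We have the following.
\begin{enumerate}
\item $2\Psi(z+2)\le1-m(t,x)\le2\Psi(z-2)$.
\item $|\partial_x^k\chi|\le C_k\eps^{-1-k}e^{-z^2/2+C|z|}$ for $k\ge0$, and $\chi\ge c\,\eps^{-1}e^{-z^2/2-C|z|}$.
\item If $\eps_s\le\eps_t/2$, then $p(t,x;s,y)\le C(\eps_s/\eps_t)\,\mathsf g_{s-t}(y-x)\,e^{2|y|/\eps_s}$.
\end{enumerate}
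\end{lem}

\begin{proof}
Start $X$ from $x$ at time $t$. By convexity of $u$, the bounded martingale $m(s,X_s)$ converges to the sign of $X_1$ whenever $X_1\ne0$. The total drift is at most $\nu\le2\eps$. This proves (1).

For (2), take $x\ge0$. The upper bounds follow from (1) and \eqref{eq:interior} with $h=1-m$. The lower bound follows from
\[
5\eps\,\chi(t,x)\ge m(t,x+5\eps)-m(t,x)\ge2\Psi(z+2)-2\Psi(z+3).
\]

For (3), let $\Theta_0=\Theta(0,0)$. Evenness and log-concavity give $\Theta\le\Theta_0$. In the other direction, $v$ is $1$-Lipschitz, and
\[
\int_t^s\frac{s-r}{s-t}\,d\gamma(r)\le\frac1{s-t}\int_t^s\gamma\le\frac{\nu(t)}{1-t}\le\frac2{\eps_t},\qquad\int_t^sd\gamma\le\frac2{\eps_s}.
\]
Hence, for all $t<s<1$,
\begin{equation}\label{eq:twosided}
e^{-4|x|/\eps_t-2|y|/\eps_s}\le\frac{p(t,x;s,y)}{\Theta_0\,\mathsf g_{s-t}(y-x)}\le e^{2|y|/\eps_s}.
\end{equation}
Let $\pi_s=\P(|X_s|\le\eps_s)$. By (1), $\pi_s\le C\,\E(1-M_s^2)=C\eps_s^2$. Conversely, use (1), \eqref{eq:twosided} with $t=x=0$, and the fact that $\mathsf g_s$ decreases in $|y|$. They give $\eps_s^2\le C\Theta_0\int_{-\eps_s}^{\eps_s}\mathsf g_s\le C\pi_s$. Finally, if $\eps_s\le\eps_t/2$, the Markov property and \eqref{eq:twosided} on $[t,s]$ give $\pi_s\ge c\,\pi_t\Theta_0\eps_s/\eps_t$. Thus $\Theta_0\le C\eps_s/\eps_t$, as required.
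\end{proof}

Write $P_{t,s}\varphi(x)=\E[\varphi(X_s)\,|\,X_t=x]$ and $\omega(z)=e^{-5|z|}$.

\begin{lem}\label{lem:semigroup}
Suppose that $|\partial^k\varphi(y)|\le\eps_s^{-k}\omega(y/\eps_s)$ for $0\le k\le l$. Then for $t\le s$ and $0\le k\le l$,
\[
|\partial_x^kP_{t,s}\varphi(x)|\le C_l\,(\eps_s/\eps_t)^2\,\eps_t^{-k}\,\omega(x/\eps_t).
\]
The same holds with $\omega$ replaced by $e^{-z^2/2+K|z|}$ in the hypothesis and by $e^{-z^2/2+K'|z|}$ in the conclusion, where $K'$ and $C_l$ depend on $K$.
\end{lem}

\begin{proof}
Since $\eps_s^2+(s-t)=\eps_t^2$, completing the square gives
\begin{equation}\label{eq:gauss}
\int\mathsf g_{s-t}(y-x)\,e^{-y^2/2\eps_s^2+K|y|/\eps_s}\,dy\le C_K\frac{\eps_s}{\eps_t}\,e^{-x^2/2\eps_t^2+K|x|/\eps_t}.
\end{equation}
Suppose first that $\eps_s\ge\eps_t/4$. For $k\ge1$, the $k$th derivative of the flow $x\mapsto X_s$ is bounded by $C_k\eps_t^{1-k}$. Also $|X_s-x-(B_s-B_t)|\le2\eps_t$. Both claims follow by differentiating under the expectation, with \eqref{eq:gauss} for the second.

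If $\eps_s\le\eps_t/2$, the case $k=0$ follows from Lemma \ref{lem:chi}(3). For the Gaussian weight we use \eqref{eq:gauss}. For $\omega$ we use $\mathsf g_{s-t}(y-x)\le C\eps_t^{-1}\omega(x/\eps_t)e^{5|y|/2\eps_s}$. When $\eps_s\le\eps_t/4$, this bound holds throughout the cylinder in \eqref{eq:interior}, which then gives the derivatives.
\end{proof}

In particular $\E\chi(t,X_t)\le C\eps$. Since the derivative of this expectation is $-\gamma$, we obtain
\begin{equation}\label{eq:moments}
\E\chi(t,X_t)=\nu(t),\qquad\E\chi(t,X_t)^2=1.
\end{equation}

From now on we regard a function of $(t,x)$ also as a function of $(t,\mu)$, where $\mu=m(t,x)\in(-1,1)$. In these coordinates $L=\partial_t+\frac12\cD$ with $\cD=\chi^2\partial_\mu^2$. As in \cite{EMS21}, let
\[
V(t,\mu)=\inf_x\,[u(t,x)-x\mu]-\tfrac12\nu(t)\mu^2 .
\]
Direct differentiation gives
\begin{equation}\label{eq:V}
\partial_tV=-\frac\chi2,\qquad\partial_\mu^2V=-\frac1\chi-\nu,\qquad LV=-\chi-\frac{\nu\chi^2}2 .
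\end{equation}
By \eqref{eq:control}, $|V|\le C\eps$. Hence $V(t)=\int_t^1P_{t,s}(\chi+\nu\chi^2/2)\,ds$, and $|V|\le C\eps\,\omega(z)$ by Lemma \ref{lem:semigroup}. At the origin this reads $u(0,0)=\frac32\int_0^1\nu$. As $\int_0^1t\gamma=\int_0^1\nu$, it follows that
\begin{equation}\label{eq:Pstar}
\Ps=\int_0^1\nu(t)\,dt,\qquad V(0,0)=u(0,0)=\tfrac32\Ps .
\end{equation}

\section{Evaluation of the two spin functional}\label{sec:two}

\subsection{The formal expansion}
Consider functions of $(t,x_1,x_2)$, or equivalently of $(t,\mu_1,\mu_2)$. Write $\chi_i=\chi(t,x_i)$ and $z_i=x_i/\eps$. The symbol $\partial_i$ always denotes $\partial/\partial\mu_i=\chi_i^{-1}\partial_{x_i}$. Let
\[
\cL=\partial_t+\tfrac12(\chi_1^2\partial_{11}+\chi_2^2\partial_{22}),\qquad\langle F\rangle_t=\E F(t,M_t,M_t'),
\]
where $M'$ is an independent copy of $M$. We say that a smooth function $F$ belongs to $\cC^\alpha_{p,q}$ if for all $k,l\ge0$ there is a $C$ such that
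\[
|\partial_{x_1}^k\partial_{x_2}^lF|\le C\eps^{-\alpha-k-l}\exp\big(-pz_1^2/2-qz_2^2/2+C|z_1|+C|z_2|\big).
\]
The three indices add under multiplication. By Lemma \ref{lem:chi}, $\chi_1\in\cC^1_{1,0}$ and $1/\chi_1\in\cC^{-1}_{-1,0}$. Therefore $\partial_1$ maps $\cC^\alpha_{p,q}$ to $\cC^\alpha_{p-1,q}$, and similarly for $\partial_2$.

Suppose that $G\in\cC^\alpha_{1,1}$ with $\alpha<6$. Apply Lemma \ref{lem:semigroup} in each variable, and note that $\int_t^1(\eps_s/\eps_t)^4\eps_s^{-\alpha}ds\le C\eps_t^{2-\alpha}$. We see that $W=\int_t^1P_{t,s}^{\otimes2}G(s)\,ds$ belongs to $\cC^{\alpha-2}_{1,1}$ and solves $\cL W=-G$. Define $W_2,W_3,W_4$ in this way from the sources
\begin{align*}
G_2&=\tfrac12\chi_1\chi_2(\chi_1+\chi_2),\qquad G_3=2G_2\,\partial_{12}W_2,\\
G_4&=G_2\big((\partial_{12}W_2)^2+2\partial_{12}W_3+\chi_1\chi_2\big)\\
&\qquad+\frac12\sum_{(i,j)=(1,2),(2,1)}\Big(\chi_i^3(\partial_{ii}W_2)^2+(2\chi_i^3\chi_j+\chi_i^2\chi_j^2)\,\partial_{ii}W_2\Big).
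\end{align*}
The rules above show successively that
\[
G_k\in\cC^{k+1}_{1,1},\qquad W_k\in\cC^{k-1}_{1,1},\qquad k=2,3,4.
\]
All these functions are symmetric in the two spins. The functions $W_2,W_4$ are even in each variable, and $W_3$ is odd in each variable. By \eqref{eq:moments} and \eqref{eq:Pstar}, $W_2(0,0,0)=\Ps$. We set
\[
f_4=W_4(0,0,0)=\int_0^1\langle G_4\rangle_t\,dt,\qquad\text{where }\langle|G_4|\rangle_t\le C/\eps_t .
\]

The sources are chosen for the following reason. Let $D=\operatorname{diag}(\chi_1,\chi_2)$, and for a function $\Phi$ put
\begin{equation}\label{eq:residual}
Q=D^{1/2}(\nabla_\mu^2\Phi)D^{1/2},\qquad\mathcal R(\Phi)=\partial_t\Phi+\frac12\sum_{k\ge1}\tr(DQ^k).
\end{equation}
If $\Phi=J\mu_1\mu_2+\sum_{k=2}^4J^kW_k$, then $\mathcal R(\Phi)$ has no term of order $J$, and its coefficient of $J^k$ is $\cL W_k+G_k=0$ for $k=2,3,4$.

We will also need a second expression for $\langle G_4\rangle_t$. Let
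\begin{equation}\label{eq:r}
r=\chi_1\partial_{11}W_2+\chi_1\chi_2+\tfrac12\chi_2^2\in\cC^2_{0,1},\qquad\ell=\partial_{12}W_2\in\cC^1_{0,0}.
\end{equation}
Expanding $r^2$ and exchanging the two spins where needed gives
\begin{equation}\label{eq:G4}
\langle G_4\rangle_t=\big\langle\chi_1\big(r^2-\tfrac14\chi_2^4\big)+\chi_1\chi_2^2\big(\ell^2+2\partial_{12}W_3-\chi_1^2\big)\big\rangle_t .
\end{equation}

\subsection{An upper bound for $f$}

\begin{prop}\label{prop:f}
As $J\downarrow0$, we have $f(J)\le\Ps J^2+f_4J^4+O(J^{9/2})$.
\end{prop}

\begin{proof}
Write $U=U^J$, and define $t_0$ by $\eps_{t_0}=J^{9/10}$. Let $dY=\gamma\nabla U(t,Y)\,dt+dB$ in $\R^2$, with $Y_0=0$. Then $\mu(t)=\nabla U(t,Y_t)$ is a martingale with $\mu(0)=0$ and $d\mu=\Sigma\,dB$, where $\Sigma=\nabla^2U(t,Y_t)$. Below, $z=(z_1,z_2)$ and $\chi_i$ are evaluated at this martingale, so that $\mu_i=m(t,\eps z_i)$.

We first claim that
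\begin{equation}\label{eq:bothsoft}
\E e^{-|z|^2/8}\le C\eps^{3.9},\qquad t\le t_0 .
\end{equation}
The derivative of $U(1,x)$ in $x_i$ is the sign of $x_i$ when $|x_i|>J$. Since $\eps\ge J$, the proof of Lemma \ref{lem:chi}(1) shows that $1-\mu_i$ lies between $2\Psi(Y_i/\eps+3)$ and $2\Psi(Y_i/\eps-3)$. Hence $|z_i-Y_i/\eps|\le5$. Next, $|U-u(t,x_1)-u(t,x_2)|\le J$. As $U$ is convex and $\chi\le C/\eps$, this implies $|U_{x_i}-m(t,x_i)|\le C\sqrt{J/\eps}$. Moreover $\int_0^{t_0}\gamma^2J\eps^{-1}dt\le C$. By Girsanov's theorem, the law of $Y$ on $[0,t_0]$ has a density with respect to that of two independent copies of $X$, and each moment of this density is bounded uniformly in $J$. H\"older's inequality and Lemma \ref{lem:semigroup} give \eqref{eq:bothsoft}.

We next pass to the magnetization coordinates. Let $I_t=\tr\Sigma+\frac\nu2\tr\Sigma^2$. By It\^o's formula, $U(t,Y_t)-Y_t\cdot\mu-\frac\nu2|\mu|^2$ has drift $-I_t$. Also $U(s,\cdot)\le U(1,\cdot)+C\eps_s$, and $Y_s$ minimizes $U(s,x)-x\cdot\mu(s)$. Thus, for $s<1$,
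\[
U(0,0)\le\E\int_0^sI_t\,dt+\E\,\Gamma(\mu(s))+C\eps_s,\qquad\Gamma(\mu)=\inf_x\,[U(1,x)-x\cdot\mu].
\]
The function $\Gamma$ is concave. By the minimax theorem, it is the maximum of $J\,\E s_1s_2$ over random signs with means $\mu_1,\mu_2$. Consequently
\[
\Gamma(\mu)\le J\mu_1\mu_2+J\sqrt{(1-\mu_1^2)(1-\mu_2^2)}\le J\mu_1\mu_2+CJe^{-|z|^2/8}.
\]
Put $a_i=(\Sigma^2)_{ii}^{1/2}\ge\Sigma_{ii}$. By \eqref{eq:V}, the drift of $V(t,\mu_i)$ plus $a_i+\nu a_i^2/2$ equals $-(a_i-\chi_i)^2/2\chi_i\le0$. We use this on $[t_0,s]$, apply Jensen's inequality to $\Gamma$, and let $s\to1$. Together with \eqref{eq:bothsoft}, this gives
\begin{equation}\label{eq:dual}
U(0,0)\le\E\int_0^{t_0}I_t\,dt+\E\big[V(t_0,\mu_1)+V(t_0,\mu_2)+J\mu_1\mu_2\big]+CJ^{4.51}.
\end{equation}
Here and below the test functions are bounded, so local martingales may be removed by stopping.

Let $R=(\log(1/J))^{2/3}$. Let $\Upsilon(z)$ be a smooth cutoff that equals $1$ on $[-R,R]^2$, vanishes off $[-R-1,R+1]^2$, and has derivatives bounded uniformly in $R$. Take
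\[
\Phi=J\mu_1\mu_2+\Upsilon\sum_{k=2}^4J^kW_k .
\]
Put $\rho=J/\eps\le J^{1/10}$, and write $\lesssim$ for inequality up to a factor $J^{-o(1)}$, which absorbs $e^{CR}$. The matrix $Q$ of \eqref{eq:residual} satisfies
\[
|Q_{11}|\lesssim\rho^2e^{-z_2^2/6},\qquad|Q_{22}|\lesssim\rho^2e^{-z_1^2/6},\qquad|Q_{12}|\lesssim\rho\,e^{-|z|^2/6}.
\]
The contribution of $J^kW_k$ to each entry obeys the same bound with the power $\rho^k$. In particular $\|Q\|=o(1)$ and $\chi_i|Q_{ij}|\lesssim\eps^{-1}\rho\,e^{-|z|^2/6}$. On $[-R,R]^2$ the terms of $\mathcal R(\Phi)$ of order at most four cancel, so
\[
|\mathcal R(\Phi)|\lesssim\eps^{-1}\rho^5e^{-|z|^2/6}.
\]
Off this square, we compute $\cL\Upsilon$ in the $x$ coordinates and get $|\cL\Upsilon|\lesssim\eps^{-2}$. Hence $|\mathcal R(\Phi)|\lesssim\eps^{-1}e^{-R^2/6}=O(J^5)$ there.

By \eqref{eq:V}, the drift of $V(t,\mu_1)+V(t,\mu_2)+\Phi(t,\mu)$ plus $I_t$ equals
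\[
\partial_t\Phi-\tfrac12\tr D+\tr\Sigma-\tfrac12\tr(\Sigma A\Sigma),\qquad A=D^{-1/2}(1-Q)D^{-1/2}.
\]
Since $A$ is positive definite, the last two terms add up to at most $\frac12\tr A^{-1}$. The whole expression is therefore at most $\mathcal R(\Phi)$. By \eqref{eq:bothsoft},
\[
\E\int_0^{t_0}|\mathcal R(\Phi)|\,dt\lesssim J^5\int_0^{t_0}\eps^{-2.1}dt\lesssim J^{4.9}.
\]
Finally, $|\Phi-J\mu_1\mu_2|\le CJe^{-|z|^2/8}$ at time $t_0$. Thus \eqref{eq:dual} gives $U(0,0)\le2V(0,0)+\Phi(0,0,0)+O(J^{9/2})$, which is the claim.
\end{proof}

\section{Proof of the upper bound}\label{sec:upper}

From now on we write $\theta=d^{-1/2}$ and $\kappa=\E w^4$. In this section we prove the following.

\begin{prop}\label{prop:upper}
Let $w$ be as in Theorem \ref{thm:main}. For every $J>0$,
\[
\limsup_{d\to\infty}\limsup_{n\to\infty}d\,(e_n(d)-\Ps)\le\kappa\,\frac{f(J)-\Ps J^2}{2J^4}.
\]
\end{prop}

\subsection{Comparison of infinitely divisible couplings}
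Following Starr and Vermesi \cite{SV}, we place the dense and the diluted models in one family. Let
\[
\psi(\xi)=\tfrac12a\xi^2+\int_0^\infty(1-\cos\xi x)\,\Lambda(dx),
\]
where $a\ge0$ and $\Lambda$ is a finite measure of bounded support. Let $(J_{ij})_{i<j\le n}$ be independent with characteristic function $e^{-\psi/n}$, and put $\cE_n(\psi)=n^{-1}\E\max_\sigma\sum_{i<j}J_{ij}\sigma_i\sigma_j$.

\begin{lem}\label{lem:compare}
If $\psi_0\le\psi_1$ pointwise, then $\cE_n(\psi_0)\le\cE_n(\psi_1)$.
\end{lem}

\begin{proof}
Let $\psi_s=(1-s)\psi_0+s\psi_1$, and give each pair $\{i,j\}$ its own parameter $s_{ij}\in(0,1)$. We may fix $\sigma_1=1$. Let
\[
A_\pm=\max_{\sigma_3,\dots,\sigma_n}\Big(\sum_{3\le i<j}J_{ij}\sigma_i\sigma_j+\sum_{j\ge3}(J_{1j}\pm J_{2j})\sigma_j\Big),\qquad K=\frac{A_+-A_-}2 .
\]
The maximal energy is $\frac12(A_++A_-)+|J_{12}+K|$. Since $|x|=\pi^{-1}\int_\R(1-\cos\xi x)\xi^{-2}d\xi$, the derivative of its expectation in $s_{12}$ is
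\[
\frac1{\pi n}\int_\R\frac{\psi_1(\xi)-\psi_0(\xi)}{\xi^2}\,e^{-\psi_{s_{12}}(\xi)/n}\,\E\cos(\xi K)\,d\xi .
\]
The integral converges absolutely and is continuous in all the parameters. By the chain rule and symmetry, it suffices to show that $\E\cos\xi K\ge0$ when all the $s_{ij}$ are equal.

In that case $J_{1j}$ and $J_{2j}$ are i.i.d. The sum and the difference of their Gaussian parts are again i.i.d. Pool their jumps, and condition on the resulting Poisson process of jump sizes. Each jump $x$ has a fair sign $\varsigma$. It also has an independent fair label $\tau\in\{\pm1\}$, which records whether it belongs to $J_{1j}$ or to $J_{2j}$. The jump contributes $\varsigma x$ to the sum and $\varsigma\tau x$ to the difference, and the signs $\varsigma$ and $\varsigma\tau$ are independent. Hence $A_+$ and $A_-$ are i.i.d.\ given the $\sigma$-algebra $\mathcal F$ generated by the pooled sizes and by $(J_{ij})_{3\le i<j}$. Therefore
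\[
\E\cos\xi K=\E\,\big|\E[e^{i\xi A_+/2}\,|\,\mathcal F]\big|^2\ge0.\qedhere
\]
\end{proof}

\subsection{The SK model with rare bonds}

\begin{lem}\label{lem:rare}
Fix $J>0$ and let $\psi^\lambda(\xi)=\frac12(1-\lambda J^2)\xi^2+\lambda(1-\cos J\xi)$. As $\lambda\downarrow0$,
\[
\limsup_n\cE_n(\psi^\lambda)\le\Ps+\frac\lambda2\big(f(J)-\Ps J^2\big)+O(\lambda^2).
\]
\end{lem}

\begin{proof}
We use Guerra's bound \cite{Gue,ASS} in the following form. For a function $H_0$ on $\{\pm1\}^n$, let $F(x)=\max_\sigma(\sigma\cdot x+H_0(\sigma))$. Then, for standard Gaussian $g_{ij}$,
\[
\E\max_\sigma\Big(\frac1{\sqrt n}\sum_{i<j}g_{ij}\sigma_i\sigma_j+H_0(\sigma)\Big)\le u_F(0,0)-\frac n2\int_0^1t\gamma(t)\,dt .
\]
Indeed, $H_0$ only changes the reference measure on the cube, which plays no role in the interpolation. One applies the bound at inverse temperature $\beta$ with order parameter $\tilde\gamma/\beta$, for a nondecreasing step function $\tilde\gamma$. One then lets $\beta\to\infty$ and $\tilde\gamma\to\gamma$ in $L^1$.

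The jumps of the couplings form a Poisson multigraph of mean degree $\lambda$. Delete every edge that touches another edge. This costs $O(\lambda^2n)$ in expectation and leaves a matching of expected size $(\lambda/2+O(\lambda^2)+o(1))n$. By flipping spins we may assume that all its bonds are positive. For a matching, $F$ is a sum over disjoint blocks of one or two coordinates, and so is $u_F$. With $a=1-\lambda J^2$, we obtain
\[
\limsup_n\cE_n(\psi^\lambda)\le\sqrt a\,\Big(\Ps+\frac\lambda2f(J/\sqrt a)\Big)+O(\lambda^2).
\]
Since $f$ is $1$-Lipschitz by \eqref{eq:control}, the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:upper}}]
We may replace $G(n,d/n)$ by the multigraph with Poisson$(d/n)$ multiplicities, since the two can be coupled to differ in a bounded expected number of edges. Suppose that $w$ is symmetric. The model then corresponds to $\psi_d(\xi)=d\,\E(1-\cos\theta w\xi)$.

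Let $q(x)=(\cos x-1+x^2/2)/x^4$. This function is nonincreasing on $(0,\infty)$. Indeed, $-x^5q'(x)=x^2+x\sin x-4(1-\cos x)$ vanishes at $0$ and has derivative
\[
(2+\cos x)\Big(x-\frac{3\sin x}{2+\cos x}\Big).
\]
The last factor vanishes at $0$ and has derivative $(1-\cos x)^2/(2+\cos x)^2\ge0$.

Take $\lambda=\kappa/(dJ^4)$. For $d$ so large that $\theta|w|\le J$ and $\lambda J^2<1$, we have
\[
\tfrac12\xi^2-\psi_d(\xi)=\frac{\xi^4}d\,\E\big[w^4q(\theta w\xi)\big]\ge\frac{\kappa\xi^4}d\,q(J\xi)=\tfrac12\xi^2-\psi^\lambda(\xi).
\]
Lemmas \ref{lem:compare} and \ref{lem:rare} give the result.

The case $w\equiv-1$ reduces to that of fair signs by a standard interpolation, as in \cite{GT,DMS}. Let each bond be positive with probability $s\in[0,1/2]$. Let $Z_n$ be the partition function at inverse temperature $\beta$, and let $(C_{ij})$ be the matrix of Gibbs averages of $\sigma_i\sigma_j$. Then
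\[
\frac{d}{ds}\frac1n\E\log Z_n=\frac{2d}{n^2}\sum_{k\text{ odd}}\frac{\tanh^k(\beta\theta)}k\sum_{i<j}\E C_{ij}^k\ge-O(1/n),
\]
because $(C_{ij}^k)$ is positive semidefinite with unit diagonal. Let $n\to\infty$ and then $\beta\to\infty$.
\end{proof}

\section{Proof of the lower bound}\label{sec:lower}

In this section $w$ is any bounded random variable with $\E w^2=1$.

\begin{prop}\label{prop:lower}
Let $\mathrm{alg}(d)$ be the supremum, over local algorithms, of the limiting expected energy per vertex on $G(n,d/n)$. Then $\liminf_{d\to\infty}d\,(\mathrm{alg}(d)-\Ps)\ge\kappa f_4/2$.
\end{prop}

The idea of building a configuration by small martingale increments is due to Subag \cite{Sub} and Montanari \cite{Mon}, and on sparse graphs to \cite{EMS23}. To capture the order $1/d$, we normalize the increments exactly at each vertex and add two corrections, modeled on the functions $r$ and $\ell$ of \eqref{eq:r}.

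\subsection{Interacting magnetization processes}
Fix a smooth function $\tilde\ell$ with compact support in $[0,1)\times(-1,1)^2$ that is odd in each spin variable. Fix also a finite sum
\[
\tilde r(t,\mu_1,\mu_2)=\sum_kg_k(t,\mu_1)\varphi_k(\mu_2),
\]
where $g_k\in C_c^\infty([0,1)\times(-1,1))$ and $\varphi_k\in C_c^\infty((-1,1))$ are even in the spin variable. Choose $t_1<1$ so that $\tilde\ell$ and the $g_k$ vanish for $t\ge t_1$. Constants below may depend on $w,\tilde r,\tilde\ell$, but not on $d$.

Define $t_0$ by $\eps_{t_0}=\theta^{9/10}$. For $t\le t_0$, put $\rho=\theta/\eps\le\theta^{1/10}$. We work on the Poisson$(d)$ Galton--Watson tree with root $o$ and couplings $J_{ij}=\theta w_{ij}$. Each vertex $i$ has a magnetization $\mu_i=m(t,x_i)$, and we write $\chi_i=\chi(t,x_i)$ and $z_i=x_i/\eps$. For a function $F$ of two spins, let
\[
\bar F(t,\mu)=\E F(t,\mu,M_t),\qquad S_i[F]=\sum_{j\sim i}J_{ij}^2F(t,\mu_i,\mu_j)-\bar F(t,\mu_i).
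\]
Let $\zeta_i$ be the point of $[-\frac14,\frac14]$ nearest to $S_i[\tilde r]$, and let $a_i=\chi_i\sqrt{1+2\zeta_i}$. For $j\sim i$, define
\begin{gather*}
\hat\alpha_{ji}=J_{ij}\,a_j\big(1+J_{ij}\tilde\ell(t,\mu_i,\mu_j)\big),\qquad Z_i=\sum_{j\sim i}\hat\alpha_{ji}^2,\\
\alpha_{ji}=\frac{\hat\alpha_{ji}}{\sqrt{Z_i\vee\frac12}},\qquad\beta_{ji}=\sqrt{1-\alpha_{ji}^2},\qquad\alpha_{0i}=\Big(1-\sum_{j\sim i}\alpha_{ji}^2\Big)^{1/2}.
\end{gather*}
Note that $|\alpha_{ji}|\le C\rho$. We take $d$ so large that this is at most $1/2$. The next result is proved in Appendix \ref{app}.

\begin{prop}\label{prop:exist}
There are continuous martingales $(\mu_i(t))_{t\le t_0}$ in $(-1,1)$, in a filtration that contains the weighted tree at time zero, with the following properties.
\begin{enumerate}
\item $\mu_i(0)=0$ and $d\mu_i=a_i\,dB_i$, where each $B_i$ is a Brownian motion. On the star formed by $o$ and its neighbors, $d[B_i,B_k]=(v_i,v_k)\,dt$, where
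\[
v_o=\alpha_{0o}e_0+\sum_{j\sim o}\alpha_{jo}e_j,\qquad v_j=(\beta_{oj}-q_j\alpha_{jo})e_j+q_jv_o,\qquad q_j=\frac{\alpha_{oj}}{\beta_{jo}},
\]
and the vectors $e_0,e_j$ are orthonormal. In particular, $(v_o,v_j)=\alpha_{jo}\beta_{oj}+\alpha_{oj}\beta_{jo}$.
\item The mass transport principle $\E\sum_{j\sim o}F(o,j)=\E\sum_{j\sim o}F(j,o)$ holds for the tree marked by these processes.
\item If $F_i$ is a bounded continuous function of the weights and magnetizations on the star of $i$, then
\[
\E\Big|\sum_{j\sim o}J_{oj}^2F_j-\E F_o\Big|\le C\theta\|F\|_\infty .
\]
\item $\mathrm{alg}(d)\ge\frac12\E\sum_{j\sim o}J_{oj}\mu_o(t_0)\mu_j(t_0)$.
\end{enumerate}
\end{prop}

Below, $\sum$ denotes a sum over the neighbors $j$ of $o$. We write $J_j=J_{oj}$, $w_j=w_{oj}$, and we drop the subscript $o$ from $S$, $\zeta$ and $Z$. Inside such a sum, a function of two spins is evaluated at $(t,\mu_o,\mu_j)$.

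If $Lh=0$, It\^o's formula gives
\begin{equation}\label{eq:ito}
dh(t,x_j)=\sqrt{1+2\zeta_j}\;h_x(t,x_j)\,dB_j+\zeta_j\,\cD h(t,x_j)\,dt .
\end{equation}
We will often use that $\zeta_j$ vanishes unless $(t,x_j)$ lies in a fixed compact subset of $[0,t_1]\times\R$.

Let $F_i$ be a quantity defined by the same rule at every vertex. Jensen's inequality and mass transport give
\[
\E\Big(\theta^2\sum|F_j|\Big)^p\le\E\Big[|F_o|^p\,\theta^2\sum(\theta^2\deg j)^{p-1}\Big].
\]
All degrees on the star of $o$ are at most $2d$ outside an event of probability $Ce^{-cd}$. Hence, with constants depending on $p$,
\begin{equation}\label{eq:transport}
\Big\|\theta^2\sum|F_j|\Big\|_p\le2\|F_o\|_p+Ce^{-cd}\|F_o\|_{2p}.
\end{equation}

\subsection{Sums over the neighbors of a vertex}
We first show that these sums fluctuate no more than sums of independent terms.

\begin{lem}\label{lem:Lp}
Fix $p\ge2$ and an integer $k\ge0$. For large $d$ and all $t\le t_0$, we have the following.
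\begin{enumerate}
\item $\E\omega(z_o)\le C\eps^2$, $\ \|\rho^2\sum\omega(z_j)\|_p\le C$, and $\|\zeta\|_p\le C\theta$.
\item If $|\partial^l\varphi(x)|\le\eps^{-l}\omega(x/\eps)$ for $l\le2$, then
\[
\Big\|\theta^2\sum w_j^k\varphi(x_j)-\E w^k\,\E\varphi(X_t)\Big\|_p\le C\theta\eps .
\]
\end{enumerate}
\end{lem}

\begin{proof}
After time $t_1$, the process $x_o$ solves the equation in \eqref{eq:X}. The first bound therefore follows from Lemma \ref{lem:semigroup}.

Let $N_t=\rho_t^2\sum\omega(z_j(t))$ and $N^*=\sup_{t\le t_0}\|N_t\|_p<\infty$. Take $\varphi$ as in (2) at time $s$, let $h(t,\cdot)=P_{t,s}\varphi$, and apply \eqref{eq:ito} to $\theta^2\sum w_j^kh(t,x_j)$. Its diffusion vector is $\theta^2\sum\lambda_jv_j$, where $|\lambda_j|\le C\eps_s^2\eps_t^{-3}\omega(z_j)$ by Lemma \ref{lem:semigroup}. Since $|q_j|\le C\rho_t$,
\[
\Big|\theta^2\sum\lambda_jv_j\Big|^2\le C\theta^4\Big(\sum\lambda_j^2+\Big(\rho_t\sum|\lambda_j|\Big)^2\Big)\le C\theta^2\,\frac{\eps_s^4}{\eps_t^4}\,(N_t+N_t^2).
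\]
The initial value differs from $\E w^k\,\E\varphi(X_s)$ by $h(0,0)(\theta^2\sum w_j^k-\E w^k)$, which has norm at most $C\theta\eps_s^2$. Since $\int_0^s\eps_t^{-4}dt\le\eps_s^{-2}$, the Burkholder--Davis--Gundy and Minkowski inequalities bound the norm in (2) at time $s$ by
\begin{equation}\label{eq:boot}
C\theta\eps_s(1+N^*)+C\eps_s^2\int_0^s\Big\|\theta^2\sum|\zeta_j(t)|\Big\|_p\,dt .
\end{equation}

First take $k=0$, and let $\varphi$ be a constant multiple of $\operatorname{sech}(5x/\eps_s)$. Since $|\zeta_j|\le1/4$ and $\E\varphi(X_s)\le C\eps_s^2$, we get $N^*\le C+C\theta^{1/10}(1+N^*)$. Thus $N^*\le C$.

Next take $k=2$ and $s\le t_1$, and let $\varphi$ range over the functions that define $\tilde r$. With \eqref{eq:transport}, this gives $\|\zeta(s)\|_p\le C\theta+C\int_0^s\|\zeta(t)\|_p\,dt$. Gronwall's inequality completes the proof of (1). Now (2) follows from \eqref{eq:boot} and \eqref{eq:transport}.
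\end{proof}

We write $Y=O_*(b)$ if $\|e^{-\tau z_o^2}Y\|_p\le C_{p,\tau}\,b$ for every $p<\infty$ and $\tau>0$, for all large $d$, uniformly in $t\le t_0$. Such bounds may be multiplied. Since $\chi_oe^{z_o^2/4}\le C\eps^{-1}\omega(z_o)$, H\"older's inequality with exponents $4/3$ and $4$ gives
\begin{equation}\label{eq:holder}
Y=O_*(b)\quad\Longrightarrow\quad\E\,\chi_o|Y|\le C\eps^{1/2}b .
\end{equation}

Let $F\in\cC^\alpha_{0,1}$. Fourier inversion of $e^{-\tau z_1^2}F$ in the variable $z_1$ gives
\begin{equation}\label{eq:fourier}
F=e^{\tau z_1^2}\int e^{i\xi z_1}\varphi_\xi(x_2)\,d\xi,\qquad|\partial^l\varphi_\xi(x_2)|\le\frac{C_l\,\eps^{-\alpha-l}}{1+\xi^2}\,\omega(z_2).
\end{equation}
Hence Lemma \ref{lem:Lp} implies
\begin{equation}\label{eq:kernel}
\theta^2\sum w_j^kF=\E w^k\,\bar F(t,\mu_o)+O_*(\theta\eps^{1-\alpha}),\qquad\bar F(t,\mu_o)=O_*(\eps^{2-\alpha}).
\end{equation}
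Here $\bar F=0$ if $F$ is odd in its second variable. Let
\[
\delta=S[\chi_2^2]=\sum J_j^2\chi_j^2-1=O_*(\rho),\qquad\eta=\sum J_j^2\chi_j^2\zeta_j=O_*(\theta).
\]
Expanding the definition of $Z$, we find
\begin{equation}\label{eq:Z}
Z=1+\delta+2\eta+2\sum J_j^3a_j^2\,\tilde\ell+\sum J_j^4a_j^2\,\tilde\ell^2=1+\delta+2\eta+O_*(\theta^2).
\end{equation}

The next lemma identifies the second moments. Even functions of the neighbors behave, to this order, as if the neighbors were independent of each other and of the root.

\begin{lem}\label{lem:cov}
Fix $t<1$, and let $F,F'\in\cC^2_{0,1}$ be even in the second variable. As $d\to\infty$,
\[
\theta^{-2}\,\E\,\chi_oS[F]S[F']\to\kappa\,\langle\chi_1FF'\rangle_t,\qquad\|\eta/\theta\|_p\to0\quad\text{for every }p<\infty .
\]
\end{lem}

\begin{proof}
In this proof, $o(1)$ denotes a quantity that tends to zero in every $L^p$, along an arbitrary sequence $d\to\infty$. Fix $s<1$. Let $\varphi$ be an even function whose derivatives of order at most three are $O(\omega(x/\eps_s))$. Put $h(t,\cdot)=P_{t,s}\varphi$, which is even, and
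\[
A_t=\theta\sum w_j^2h(t,x_j)-\theta^{-1}\E\varphi(X_s),\qquad\text{so that}\quad A_s=\theta^{-1}S[\varphi].
\]
Define $h'$ and $A'$ in the same way from a second such function $\varphi'$.

By Lemma \ref{lem:Lp}, \eqref{eq:transport} and \eqref{eq:Z}, we may replace $\sqrt{1+2\zeta_j}$, $\alpha_{jo}/\theta$ and $q_j/\theta$ by $1$, $w_j\chi_j$ and $w_j\chi_o$ in averages over $j$. The diffusion vector of $A$ is therefore
\[
\theta\sum w_j^2h_x(t,x_j)\,e_j+\Big(\chi_o\,\theta^2\sum w_j^3h_x(t,x_j)\Big)v_o+o(1).
\]
The functions $h_x$ and $h_x\chi$ are odd. By Lemma \ref{lem:Lp}(2), the second term is $o(1)$, and so is the inner product of the first term with $v_o$. The same lemma gives
\begin{equation}\label{eq:brackets}
\frac{d[A,B_o]}{dt}=o(1),\qquad\frac{d[A,A']}{dt}=\kappa\,\E\,h_xh'_x(t,X_t)+o(1).
\end{equation}

The drift of $A$ is $\sum J_j^2\Delta_j$, where $\Delta_j=\theta^{-1}\zeta_j\cD h(t,x_j)$ is bounded in every $L^p$. Truncate $\Delta_j$, apply Proposition \ref{prop:exist}(3), and control the remainder by \eqref{eq:transport}. This shows that the drift is $b(t)+o(1)$, where $b(t)=\E\Delta_o$ is deterministic and bounded uniformly in $d$. Let $\tilde A_t=A_t-\int_0^tb$, and define $\tilde A'$ likewise. Since the degree of $o$ is Poisson, $\E A_0=0$ and $\E A_0A_0'=\kappa\,h(0,0)h'(0,0)$.

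Let $H$ be smooth, and bounded together with its derivatives. By \eqref{eq:ito}, $P_{t,s}H(x_o(t))$ has drift $o(1)$. Apply It\^o's formula to its products with $\tilde A$ and with $\tilde A\tilde A'$. Using \eqref{eq:brackets}, dominated convergence, and the identity $\E\varphi\varphi'(X_s)=hh'(0,0)+\int_0^s\E h_xh_x'\,dt$, we obtain
\begin{equation}\label{eq:indep}
\E H(x_o(s))\tilde A_s\to0,\qquad\E H(x_o(s))\tilde A_s\tilde A'_s\to\kappa\,\E H(X_s)\,\E\varphi\varphi'(X_s).
\end{equation}

It remains to show that $b\to0$. For $t\le t_1$, let $y(t)=\limsup_d\max_k|\theta^{-1}\E S[\varphi_k](t)|$. This function is bounded. The first limit in \eqref{eq:indep}, used for $H$ and for the constant function, gives
\begin{equation}\label{eq:mean}
\limsup_d\big|\theta^{-1}\E H(x_o(t))S[\varphi_k](t)\big|\le\|H\|_\infty\,y(t).
\end{equation}
By the moment bounds, $\zeta/\theta=\sum_kg_k(t,\mu_o)S[\varphi_k]/\theta+o(1)$. Hence $\limsup_d|b(t)|\le Cy(t)$ for $t\le t_1$, while $b(t)=0$ for $t>t_1$. Taking $\varphi=\varphi_k(m(s,\cdot))$, we get $y(s)\le C\int_0^sy$. Thus $y=0$ and $b\to0$.

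Consequently \eqref{eq:indep} holds with $A$ in place of $\tilde A$. The first claim now follows from \eqref{eq:fourier} and dominated convergence. For the second, apply the argument used for the drift to $\Delta_j=\theta^{-1}\chi_j^2\zeta_j$, whose mean tends to zero by \eqref{eq:mean}.
\end{proof}

\subsection{The energy}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:lower}}]
Let $\Phi_J=J\mu_1\mu_2+J^2W_2+J^3W_3$, and consider
\[
T(t)=\E\Big[V(t,\mu_o)-\bar W_2(t,\mu_o)+\frac12\sum\Phi_{J_j}(t,\mu_o,\mu_j)\Big].
\]
By \eqref{eq:Pstar}, $T(0)=\frac32\Ps-\Ps+\frac12\Ps=\Ps$. Apply \eqref{eq:kernel} and \eqref{eq:holder} to $W_2/\chi_1\in\cC^0_{0,1}$ and $W_3/\chi_1\in\cC^1_{0,1}$, and recall that $|V|\le C\eps\omega$. This gives
\begin{equation}\label{eq:terminal}
\Big|T(t_0)-\frac12\E\sum J_j\mu_o(t_0)\mu_j(t_0)\Big|\le C\eps_{t_0}^{5/2}=o(\theta^2).
\end{equation}

We now compute $T'$. By \eqref{eq:moments}, $L\bar W_2=-\frac12(\chi+\nu\chi^2)$, so that $L(V-\bar W_2)=-\chi/2$. Also $\cL\Phi_J=-J^2G_2(1+2J\ell)$. Apply It\^o's formula, and use mass transport to combine the two orientations of each edge. We obtain $T'=\E\,\chi_oY$, where
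\begin{equation}\label{eq:Y}
\begin{split}
Y={}&-\frac12-\frac12\sum J_j^2\chi_j^2(1+2J_j\ell)+\sqrt{1+2\zeta}\;\Xi\\
&+\zeta\Big(-1-\nu\chi_o+S[\chi_1\partial_{11}W_2]+\sum J_j^3\chi_o\,\partial_{11}W_3\Big)
\end{split}
\end{equation}
and
\[
\Xi=\sum\alpha_{jo}\beta_{oj}\,a_j\,\partial_{12}\Phi_{J_j}=\frac{\Xi_0}{\sqrt{Z\vee\frac12}},\qquad\Xi_0=\sum J_j^2a_j^2(1+J_j\tilde\ell)(1+J_j\ell+J_j^2\partial_{12}W_3)\beta_{oj}.
\]

Call a term \emph{negligible} if it is $O_*(\rho^2)$ and if, for each fixed $t<1$, it is $o(\theta^2)$ in the norms that define $O_*$. Write $\approx$ for equality up to negligible terms. By \eqref{eq:kernel}, $\sum J_j^3F=O_*(\rho^2)$ when $F\in\cC^3_{0,1}$ is odd in its second variable. Hence the term of \eqref{eq:Y} that contains $\partial_{11}W_3$ is negligible.

By Lemma \ref{lem:Lp}(1), a sum whose terms are bounded by $C\rho^ke^{C|z_o|}\omega(z_j)$ is $O_*(\rho^{k-2})$. Moreover,
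\[
\big|\beta_{oj}-1+\tfrac12J_j^2\chi_o^2\big|\le C\rho^2\big(\rho+|\zeta|+\min(1,|Z_j-1|)\big).
\]
By \eqref{eq:transport} and \eqref{eq:Z}, this error makes a negligible contribution to $\Xi_0$. It follows that
\[
\Xi_0-Z\approx\sum J_j^3a_j^2(\ell-\tilde\ell)+\sum J_j^4\chi_j^2\big(\tilde\ell(\ell-\tilde\ell)+\partial_{12}W_3-\tfrac12\chi_o^2\big)=O_*(\rho^2).
\]
Next,
\[
\frac Z{\sqrt{Z\vee\frac12}}=1+\frac{Z-1}2-\frac{(Z-1)^2}8+O(|Z-1|^3).
\]
Combining these two expansions with \eqref{eq:Z} yields
\[
\Xi\approx1+\frac\delta2+\eta-\frac{(\delta+2\eta)^2}8+\sum J_j^3a_j^2\,\ell+\sum J_j^4K,
\]
where
\[
K=\chi_2^2\big(\tilde\ell\ell-\tfrac12\tilde\ell^2+\partial_{12}W_3-\tfrac12\chi_1^2\big)\in\cC^4_{0,1}.
\]
Insert this and $\sqrt{1+2\zeta}\approx1+\zeta-\zeta^2/2$ into \eqref{eq:Y}. The constants cancel, as do the terms $\delta/2$, $\zeta$ and $\sum J_j^3\chi_j^2\ell$. What remains is
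\[
\begin{split}
Y\approx{}&\eta-\nu\chi_o\zeta+2\sum J_j^3\chi_j^2\zeta_j\ell+\zeta\,S\big[\chi_1\partial_{11}W_2+\tfrac12\chi_2^2\big]\\
&-\frac{\zeta^2}2+\zeta\eta-\frac{(\delta+2\eta)^2}8+\sum J_j^4K .
\end{split}
\]
By mass transport,
\[
\E\,\chi_o\eta=\E\,\chi_o\zeta\big(\nu\chi_o+S[\chi_1\chi_2]\big),\qquad\E\,\chi_o\sum J_j^3\chi_j^2\zeta_j\ell=\E\,\chi_o\zeta\sum J_j^3\chi_o\chi_j\ell .
\]
The product $\zeta\sum J_j^3\chi_o\chi_j\ell$ is negligible, since $\ell$ is odd. Recalling \eqref{eq:r}, we conclude that $T'=\E\,\chi_oY'$ with
\[
Y'\approx\zeta S[r]-\frac{\zeta^2}2+\zeta\eta-\frac{(\delta+2\eta)^2}8+\sum J_j^4K .
\]

Every term here is $O_*(\rho^2)$. Hence \eqref{eq:holder} gives $|T'(t)|\le C\theta^2(1-t)^{-3/4}$ for $t\le t_0$. For fixed $t$, Lemma \ref{lem:cov}, \eqref{eq:kernel} and \eqref{eq:G4} give
\begin{align*}
\lim_{d\to\infty}\theta^{-2}T'(t)&=\kappa\,\big\langle\chi_1\big(\tilde rr-\tfrac12\tilde r^2-\tfrac18\chi_2^4+K\big)\big\rangle_t\\
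&=\frac\kappa2\,\big\langle G_4-\chi_1(r-\tilde r)^2-\chi_1\chi_2^2(\ell-\tilde\ell)^2\big\rangle_t .
\end{align*}
By dominated convergence, \eqref{eq:terminal} and Proposition \ref{prop:exist}(4),
\[
\liminf_{d\to\infty}d\,(\mathrm{alg}(d)-\Ps)\ge\frac\kappa2\Big(f_4-\int_0^1\big\langle\chi_1(r-\tilde r)^2+\chi_1\chi_2^2(\ell-\tilde\ell)^2\big\rangle_t\,dt\Big).
\]
The functions $\chi_1r^2$ and $\chi_1\chi_2^2\ell^2$ lie in $\cC^5_{1,1}$, so they are integrable. Furthermore, $r$ is even and $\ell$ is odd in each variable. By density in the corresponding weighted $L^2$ spaces, we may choose $\tilde r$ and $\tilde\ell$ so that the last integral is arbitrarily small.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:cut}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
We have $\mathrm{alg}(d)\le\liminf_ne_n(d)$. Propositions \ref{prop:lower}, \ref{prop:upper} and \ref{prop:f}, in this order, give
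\[
\frac{\kappa f_4}2\le\liminf_dd\,(\mathrm{alg}(d)-\Ps)\le\limsup_d\limsup_nd\,(e_n(d)-\Ps)\le-\kappa c_*\le\frac{\kappa f_4}2 .
\]
Thus equality holds throughout. This proves both assertions, and it shows that
\begin{equation}\label{eq:formula}
c_*=\lim_{J\downarrow0}\frac{\Ps J^2-f(J)}{2J^4}=-\frac12\int_0^1\E\,G_4(t,M_t,M_t')\,dt<\infty .
\end{equation}
Finally, $f(J)\le J$. Taking $J=3/(2\Ps)$ in \eqref{eq:cstar} gives $c_*\ge2\Ps^3/27>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cut}}]
The cut defined by $\sigma$ has size $\frac12|E|-\frac12\sum_{\{i,j\}\in E}\sigma_i\sigma_j$. Apply Theorem \ref{thm:main} with $w\equiv-1$, and use \eqref{eq:cut}.
\end{proof}

\appendix

\section{On the driving processes}\label{app}

We construct here the processes used in Section \ref{sec:lower}. Their increments are weighted versions of the Gaussian waves of \cite{CGHV}. See \cite{FM} for related waves on Galton--Watson trees.

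\begin{proof}[\textbf{Proof of Proposition \ref{prop:exist}}]
Throughout, $d$ is fixed. Extend $\chi$, $\tilde r$ and $\tilde\ell$ by zero to magnetizations outside $(-1,1)$. Then $a_i$, $\alpha_{ji}$ and $\beta_{ji}$ are bounded continuous functions of $t\le t_0$ and of the magnetizations within distance two of $i$.

Given the coefficients $\alpha$, take orthonormal vectors $e_{i\to j}$ and $e_{i,k}$, indexed by directed edges and by pairs of a vertex and an integer $k\ge0$. Define
\[
y^0_{i\to j}=e_{i\to j},\qquad y^{k+1}_{i\to j}=\frac1{\beta_{ji}}\Big(\alpha_{0i}e_{i,k}+\sum_{l\sim i,\,l\ne j}\alpha_{li}\,y^k_{l\to i}\Big).
\]
By induction, the vectors $(y^k_{i\to j})_{k\ge0}$ are orthonormal. They involve only basis vectors whose first index lies on the same side of the edge $\{i,j\}$ as $i$. For an integer $N$, let
\[
\bar y_{i\to j}=\frac1{\sqrt N}\sum_{k<N}y^k_{i\to j},\qquad\bar e_i=\frac1{\sqrt N}\sum_{k<N}e_{i,k},\qquad v_i^N=\alpha_{0i}\bar e_i+\sum_{l\sim i}\alpha_{li}\,\bar y_{l\to i}.
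\]
Then $v_i^N$ is a unit vector. Shifting the index $k$ by one shows that, for each $j\sim i$,
\[
v_i^N=\alpha_{ji}\,\bar y_{j\to i}+\beta_{ji}\,\bar y_{i\to j}+O(N^{-1/2}).
\]
Write this identity at both ends of an edge $\{o,j\}$ and eliminate $\bar y_{o\to j}$. Up to $O(N^{-1/2})$, we obtain the vectors in (1), with $e_0=\bar e_o$ and $e_j=\bar y_{j\to o}$.

Now run the Euler scheme with step $h=t_0/N$, started at zero:
\[
\mu_i^N(t+h)=\mu_i^N(t)+\sqrt h\,a_i\,(v_i^N,\xi_t).
\]
The coefficients are evaluated at time $t$, and $\xi_t$ assigns a fresh standard Gaussian variable to each basis vector. Each path $\mu_i^N$ is determined by the weights and the labels within a bounded distance of $i$. Its increments are conditionally Gaussian with variance $O(h)$, so the linearly interpolated paths are tight.

Let the tree marked by these paths converge in law along a subsequence $N\to\infty$. The coefficients are bounded, continuous and local. Hence the limiting paths are continuous martingales with $d[\mu_i]=a_i^2\,dt$, and with $d[\mu_i,\mu_k]=a_ia_k(v_i,v_k)\,dt$ on the star of $o$; see \cite[Section 11.2]{StV}. Until $\mu_i$ leaves $(-1,1)$, the field $x_i$ is an It\^o process with bounded coefficients, because $\zeta_i$ vanishes for $x_i$ outside a compact set. Thus $\mu_i$ never leaves $(-1,1)$. By L\'evy's theorem, $B_i=\int a_i^{-1}d\mu_i$ is a Brownian motion. This proves (1).

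The Poisson Galton--Watson tree with i.i.d.\ marks satisfies the mass transport principle, and this property is preserved by local rules and by weak limits \cite{AL}. This proves (2).

For (3), consider the matrix $A_{ij}=J_{ij}^2\mathbf 1\{\{i,j\}\in E\}$ on $G(n,d/n)$. By Bernstein's inequality and a union bound over $4^n$ pairs of sign vectors, with high probability
\[
\max_{x,y\in[-1,1]^n}\sum_{i,j}x_i\big(A_{ij}-n^{-1}\big)y_j\le C\theta n .
\]
On this event, every $F\in\R^n$ satisfies
\[
\frac1n\sum_i\Big|\sum_jA_{ij}F_j-\frac1n\sum_jF_j\Big|\le C\theta\|F\|_\infty .
\]
Run the Euler scheme on $G(n,d/n)$, setting $\mu_i^N=0$ at the $o(n)$ vertices whose relevant neighborhood is not a tree. Local convergence as $n\to\infty$ gives (3) for $\mu^N$. The bound then passes to the limit $N\to\infty$.

Finally, choose the spins independently, with the mean of $\sigma_i$ equal to the point of $[-1,1]$ nearest to $\mu_i^N(t_0)$. This is a local algorithm. As $n\to\infty$ and then $N\to\infty$ along the subsequence, its expected energy per vertex tends to the right side of (4).
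\end{proof}

\end{document}
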